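# Nonlocal Teams on a Chain: Information Structures in Which Entanglement Never Helps

Claude

*Autonomous unpublished manuscript*

## Abstract

Baruah, Teli and Kulkarni studied a dynamic CHSH game for two players sharing a Bell state, and left longer chains open. We ask which information structures allow a quantum advantage for *some* cost, with binary actions throughout. For two players with finite observation sets we give a graph criterion: whenever no-signalling correlations help for some cost, so do projective measurements on one Bell state. This equivalence fails for three players. On the $N$-player extension of their chain, entanglement helps for some cost if and only if at least two of the source and the channels are random. With noiseless channels it therefore never helps. Yet for noiseless channels, a uniform source and $N=2m+1\ge3$, we give a cost whose classical and quantum optima are $1/2$ and whose no-signalling optimum is exactly $\binom{2m}{m}/\big(4^m+\binom{2m}{m}\big)\sim\sqrt{2/(\pi N)}$. No cost with values in $[0,1]$ has a gap above $1/2-1/N$ on that chain. As a corollary we obtain, for every odd $N\ge 3$, the no-signalling value of "guess your neighbour's input" with the parity promise, previously confirmed up to $N=19$. Its ratio to the quantum value tends to $2$, the largest possible.

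## 1 Introduction

Bell's theorem [1] shows that measurements on an entangled state can produce correlations that shared randomness cannot. In the language of team theory, it exhibits a team whose optimal cost falls when the players share entanglement. A team is specified by a cost and an *information structure*, which determines what each player observes. In a *dynamic* structure an action has a dual effect: it enters the cost, and it changes what later players see. Witsenhausen [2] showed how sharply this can alter optimal strategies.

Baruah, Teli and Kulkarni [3] brought the dual effect to the CHSH game [4]. Their second player observes $y_2=y_1\oplus u_1\oplus v$, where $y_1$ and $u_1$ are the first player's observation and action and $v$ is noise. With the state fixed to be a Bell state, they found that projective strategies can be worse than classical ones, and that the quantum advantage disappears on nearly noiseless channels. They left open the behaviour of longer chains, and the extent to which the adequacy of projective strategies depends on the information structure.

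Their negative results concern one cost and one state. We ask how far such results can go. Can an information structure rule out a quantum advantage for every cost and every state, even though the no-signalling principle would permit a large one? Their own chain, extended to three or more players, does so.

Quantum signals in teams have been studied through decision trees [5] and through classes of costs [6]. Closer to our question is the instrumental scenario, a two-player dynamic structure with binary actions as its simplest case. There a binary instrument admits no advantage, while a ternary one admits both quantum and post-quantum advantages [7, 8].

A second line of work concerns the game "guess your neighbour's input" (GYNI). Almeida et al. [9] proved that it has no quantum advantage and that its no-signalling value is at most twice the classical one. With a parity promise they computed the ratios $4/3$, $16/11$ and $64/42$ for $N=3,5,7$. A rough extrapolation in [10] suggested the limit $36/23$. Wang, Zhou, Mu and Fan [11] then bounded the value using linear identities among no-signalling probabilities, and confirmed their method for $3\le N\le19$. Their work anticipates the general solution, and we claim no priority for the formula. We know of no earlier proof of the exact value for every odd $N$.

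### 1.1 Main findings

We first classify all two-player structures with binary actions (Theorem 3.1). In these, no-signalling strategies can beat classical ones exactly when projective strategies on one Bell state can. The proof uses chained Bell inequalities [12], the dummy input of [8], and gluing along a tree as in [13].

We then classify all chains of binary symmetric channels (Theorem 4.8). On a noiseless chain, the classical and quantum strategies produce the same laws. Both can make a flip of the source change the action of one player, and no more (Corollary 4.2). The mechanism is known: it combines local orthogonality [14] with a simple case of the perfect-graph criterion [15, 16], recently applied to another signalling scenario in [17].

Our main result shows that causality alone does not explain this restriction. For an explicit cost on the noiseless chain, every quantum team loses with probability at least $1/2$, while the best no-signalling team loses with probability $\Theta(N^{-1/2})$ (Theorems 4.3 and 4.5). We find the latter probability exactly, together with an optimal strategy. The gap tends to $1/2$, which no cost with values in $[0,1]$ can exceed there (Theorem 4.7).

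### 1.2 Assumptions and limitations

Each player acts once, has a finite observation set and chooses a binary action. Resources are shared before play. Costs may depend on all observations and actions. An *advantage* always means an advantage for some cost, so we do not claim that projective strategies are optimal for a given cost.

No-signalling strategies serve only as a benchmark. Our exact no-signalling optimum assumes noiseless channels and a uniform source. On that chain we determine the largest gap over all costs exactly for $N\le3$ and in the limit $N\to\infty$, but not its rate of convergence.

## 2 Preliminaries

### 2.1 Teams and the Chain

Players $1,\dots,N$ act in order. Player $k$ observes $y_k\in Y_k$, drawn from a kernel $W_k(y_k\mid y_{<k},u_{<k})$, and chooses $u_k\in\{0,1\}$. The kernels form the information structure. A strategy is a conditional law $P(u\mid y)$ from one of the classes below. As in [3], it induces the joint law

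$$\Pr(y,u)=P(u\mid y)\prod_{k=1}^N W_k(y_k\mid y_{<k},u_{<k}).\tag{1}$$

The team minimises the expectation of a real cost $\ell(y,u)$.

The **chain** has binary observations

$$y_1=v_0,\qquad y_{k+1}=y_k\oplus u_k\oplus v_k\quad(1\le k<N),$$

where the bits $v_k$ are independent and $\Pr(v_k=0)=p_k$. We call $v_0$ the source. For $N=2$ this is the dynamic structure of [3], with $(p_0,p_1)=(p_s,p_c)$. The chain is static when $p_1=\dots=p_{N-1}=\frac12$, and **noiseless** when $p_1=\dots=p_{N-1}=1$.

### 2.2 Strategy Classes

- **Classical** ($\mathsf C$): mixtures, by shared randomness, of deterministic rules $u_k=\gamma_k(y_k)$. The optimum is attained by a deterministic rule.
- **Quantum** ($\mathsf Q$): $P(u\mid y)=\operatorname{Tr}\big[\rho\bigotimes_kE^{u_k}_{k,y_k}\big]$, for any state $\rho$ and POVMs in any dimension.
- **Projective** ($\perp$): two players make rank-one projective measurements on $(|00\rangle+|11\rangle)/\sqrt2$, and any others play deterministically.
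- **No-signalling** ($\mathsf{NS}$): for every $k$, the sum $\sum_{u_k}P(u\mid y)$ does not depend on $y_k$.

Thus $\mathsf C,\perp\ \subseteq\mathsf Q\subseteq\mathsf{NS}$. Let $J^*_{\mathsf A}(\ell)$ be the infimum of the expected cost over the class $\mathsf A$.

**Definition 2.1.** A class $\mathsf A$ *has an advantage* in an information structure if $J^*_{\mathsf A}(\ell)<J^*_{\mathsf C}(\ell)$ for some cost $\ell$.

### 2.3 Couplings and Notation

We use the following form of the max-flow min-cut theorem [18]. Let $\mu_0,\mu_1$ be distributions on a finite set carrying a relation, and let $\Gamma U$ be the set of $u'$ such that $(u,u')$ is related for some $u\in U$. Among nonnegative measures on related pairs with marginals at most $\mu_0$ and $\mu_1$, the largest total mass is

$$1-\max_U\big[\mu_0(U)-\mu_1(\Gamma U)\big].\tag{2}$$

We write $[N]=\{1,\dots,N\}$, $z^I=\prod_{k\in I}z_k$, $\mathbf 1=(1,\dots,1)$ and

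$$\beta_m=4^{-m}\binom{2m}{m}\sim\frac1{\sqrt{\pi m}}.$$

## 3 Quantum Advantage with Two Players

Consider any two-player structure in which every $x\in Y_1$ has positive probability. Form a bipartite multigraph $\mathcal G$ on $Y_1\sqcup Y_2$, joining $x$ to $y$ by an edge labelled $a$ whenever $W_2(y\mid x,a)>0$. A *cycle* has length at least four and no repeated vertex. A cycle is

- **odd** if its two edges carry equal labels at an odd number of its $Y_1$-vertices;
- **anchored** if one of its $Y_2$-vertices has degree at least three in $\mathcal G$, counting parallel edges.

**Theorem 3.1.** *For a two-player structure with binary actions, the following are equivalent:*

1. *$\mathsf{NS}$ has an advantage;*
2. *$\mathsf Q$ has an advantage;*
3. *$\perp$ has an advantage;*
4. *$\mathcal G$ has an odd cycle or an anchored cycle.*

*If these fail, every no-signalling strategy induces the same law as some classical strategy.*

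(Proof in Appendix A.1.)

For the noiseless two-player chain with a random source, $\mathcal G$ is a single 4-cycle that is neither odd nor anchored. A third value of the first observation, or any noise on the channel, anchors it. This recovers the instrumental examples of [7, 8].

## 4 Team Optimal Cost on a Chain

### 4.1 Classical and Quantum Strategies

Suppose that nature draws just one bit $s$, so that each observation is a function $y_k(s,u)$ of $s$ and $u_{<k}$. Then

$$\mu_s(u)=P\big(u\mid y(s,u)\big)$$

is the law of the actions given $s$. Call $(u,u')$ **compatible** if there is no $k$ with $y_k(0,u)=y_k(1,u')$ and $u_k\ne u'_k$.

**Lemma 4.1.** *In such a structure, for every quantum strategy, $\mu_0$ and $\mu_1$ have a coupling supported on compatible pairs. Every pair of distributions with such a coupling is produced by a classical strategy.*

*Proof.* By Naimark dilation we may take all the $E^{u_k}_{k,y_k}$ to be projections. Put $\Pi(s,u)=\bigotimes_kE^{u_k}_{k,y_k(s,u)}$.

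If $u\ne u'$, the first player at which they differ has the same observation in the plays $(s,u)$ and $(s,u')$. Hence $\Pi(s,u)\Pi(s,u')=0$. Likewise $\Pi(0,u)\Pi(1,u')=0$ when $(u,u')$ is incompatible. For any set $U$, the projections $\Pi(0,u)$ with $u\in U$ and $\Pi(1,u')$ with $u'\notin\Gamma U$ are therefore pairwise orthogonal. So $\mu_0(U)+1-\mu_1(\Gamma U)\le1$, and (2) gives the coupling.

For a compatible pair, the assignments $\gamma_k(y_k(0,u))=u_k$ and $\gamma_k(y_k(1,u'))=u'_k$ are consistent. They define a deterministic strategy that plays $u$ when $s=0$ and $u'$ when $s=1$. Mix these strategies according to the coupling. ∎

**Corollary 4.2.** *Fix $v_1,\dots,v_{N-1}$ in the chain and let $s=y_1$. Classical and quantum strategies produce the same pairs $(\mu_0,\mu_1)$. These are exactly the pairs that have a coupling in which $u$ and $u'$ always differ in at most one position.*

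*Proof.* We have $y_k(0,u)\oplus y_k(1,u')=1\oplus\bigoplus_{j<k}(u_j\oplus u'_j)$. So the observations differ at the first position where $u$ and $u'$ differ, and agree at the second. Compatibility means that there is no second position. ∎

Now define the **parity cost**

$$\ell_{\rm par}(y,u)=\begin{cases}0&\text{if }\ \bigoplus_ky_k=0\ \text{ and }\ \bigoplus_ku_k=0,\\ 1&\text{otherwise.}\end{cases}$$

The team *wins* when this cost is $0$.

**Theorem 4.3.** *Let $N$ be odd and $p_0=\frac12$. For all $p_1,\dots,p_{N-1}$,*

$$J^*_{\mathsf C}(\ell_{\rm par})=J^*_{\mathsf Q}(\ell_{\rm par})=\tfrac12.$$

*Proof.* Condition on $v_1,\dots,v_{N-1}$ and take the coupling of Corollary 4.2. If $u$ and $u'$ both have even parity, then $u=u'$. The two observation strings are then complementary, and so have opposite parities because $N$ is odd. At most one of the two plays wins, so the cost is at least $\frac12$. The strategy $u\equiv0$ wins exactly one of them. ∎

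### 4.2 No-signalling Strategies

Let $N=2m+1\ge3$, and read indices cyclically. A subset of $[N]$ is *independent* if it contains no two cyclically consecutive elements. Let $\mathcal P$ be the real span of the monomials $z^I$, with $I$ independent, on $\{\pm1\}^N$. Call $z$ *odd* if $z^{[N]}=-1$.

The next lemma determines how large such a polynomial can be at $\mathbf 1$ while staying small at all odd points.

**Lemma 4.4.**

(a) *There is an $h\in\mathcal P$ with $h(\mathbf1)=1$, $|h|\le1$ everywhere, and $|h(z)|\le\beta_m$ for all odd $z$.*

(b) *Every $g\in\mathcal P$ satisfies $\beta_m|g(\mathbf1)|\le\max_{z\ \mathrm{odd}}|g(z)|$.*

(Proof in Appendix A.2.)

**Theorem 4.5.** *On the noiseless chain with $p_0=\frac12$ and $N=2m+1\ge3$,*

$$J^*_{\mathsf{NS}}(\ell_{\rm par})=\frac{\beta_m}{1+\beta_m}.$$

*Proof.* Put $\eta_k=(-1)^{y_k}$ and $\xi_k=(-1)^{u_k}$, and expand

$$P(u\mid y)=2^{-N}\sum_{K,L\subseteq[N]}c_{K,L}\,\eta^K\xi^L.$$

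Summing over $u_k$ keeps the terms with $k\notin L$. So a nonnegative $P$ is a no-signalling strategy exactly when $c_{\emptyset,\emptyset}=1$ and $c_{K,L}=0$ unless $K\subseteq L$.

Change variables from $\xi$ to $z$, where $z_k=\eta_k\xi_k\eta_{k+1}$. Then

$$\eta^K\xi^L=z^L\,\eta^{K\triangle L\triangle(L+1)}.\tag{3}$$

The dynamics force $z_1=\dots=z_{N-1}=1$, and $z^{[N]}=\xi^{[N]}$. So the winning plays are those with $z=\mathbf1$ and $\eta^{[N]}=1$. Define, summing at fixed $z$,

$$G(z)=\sum_\eta P,\qquad D(z)=\sum_\eta\eta^{[N]}P.$$

The winning probability is $\frac14\big(G(\mathbf1)+D(\mathbf1)\big)$, and $P\ge0$ gives $|D|\le G$. Set $t_*=(1-\beta_m)/(1+\beta_m)$.

**Step 1: the bound.** By (3), a term contributes to $G$ only if $K=L\triangle(L+1)$. Since $K\subseteq L$, this forces $L+1\subseteq L$, so $L$ is empty or all of $[N]$. Hence $G(z)=1+t\,z^{[N]}$ for some real $t$.

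A term contributes to $D$ only if $K$ is the complement of $L\triangle(L+1)$. For this $K$, the condition $K\subseteq L$ says that $k\notin L$ implies $k-1\in L$. Equivalently, $[N]\setminus L$ is independent. Hence $D(z)=z^{[N]}g(z)$ with $g\in\mathcal P$.

From $|D|\le G$ we get $g(\mathbf1)\le1+t$, and $|g|\le1-t$ at odd points. By Lemma 4.4(b), the winning probability is at most

$$\frac14\Big(1+t+\min\Big\{1+t,\ \frac{1-t}{\beta_m}\Big\}\Big).$$

This expression increases for $t\le t_*$ and decreases for $t\ge t_*$. Its maximum is $(1+t_*)/2=1/(1+\beta_m)$.

**Step 2: an optimal strategy.** With $h$ from Lemma 4.4(a), let

$$P(u\mid y)=2^{-N}\Big[1+t_*z^{[N]}+(1+t_*)\,\eta^{[N]}z^{[N]}h(z)\Big].\tag{4}$$

The second term is a multiple of $\xi^{[N]}$. The third is a combination of monomials $\eta^{[N]}z^L$ with $[N]\setminus L$ independent. By Step 1, each of these equals $\eta^K\xi^L$ with $K\subseteq L\ne\emptyset$. So (4) is normalised and no-signalling.

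When $z^{[N]}=1$, the bracket is $(1+t_*)(1\pm h(z))\ge0$. When $z$ is odd, it is at least $1-t_*-(1+t_*)\beta_m=0$. Finally $G(\mathbf1)=D(\mathbf1)=1+t_*$, so (4) wins with probability $1/(1+\beta_m)$. ∎

For $N=3,5,7$ the optimal costs are $1/3$, $3/11$ and $5/21$. The gap survives weak noise. The strategy (4) wins with probability at least $p_1\cdots p_{N-1}/(1+\beta_m)$, while Theorem 4.3 holds at every noise level.

In GYNI with the parity promise, $y$ is uniform over strings of even parity, and every player $k$ must output $y_{k+1}$. For odd $N$, the classical and quantum winning probabilities are both $2^{1-N}$ [9].

**Corollary 4.6.** *For $N=2m+1\ge3$, the no-signalling winning probability of this game is $2^{1-N}\cdot2/(1+\beta_m)$. Its ratio to the quantum value tends to $2$, so the upper bound of [9] is asymptotically tight.*

*Proof.* Relabel player $k$'s output as $u_k\oplus y_k$. This preserves the class $\mathsf{NS}$, and all guesses are correct exactly when $z=\mathbf1$. The winning probability is thus $2^{1-N}\cdot\frac12\big(G(\mathbf1)+D(\mathbf1)\big)$, which was maximised above. ∎

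Other costs cannot do much better. On the noiseless chain with $p_0=\frac12$, let $\Delta_N$ be the supremum of $J^*_{\mathsf Q}(\ell)-J^*_{\mathsf{NS}}(\ell)$ over costs with values in $[0,1]$. Theorem 3.1 gives $\Delta_2=0$.

**Theorem 4.7.** *For $N\ge3$ and $m=\lfloor(N-1)/2\rfloor$,*

$$\frac12-\frac{\beta_m}{1+\beta_m}\ \le\ \Delta_N\ \le\ \frac12-\frac1N.$$

*In particular, $\Delta_3=\frac16$ and $\Delta_N\to\frac12$.*

(Proof in Appendix A.3.)

### 4.3 Varying the Information Structure

Let $\Lambda=\{k:0<p_k<1\}$ index the bits $v_k$ that are random.

**Theorem 4.8.** *For a chain of $N\ge2$ players:*

1. *if $|\Lambda|\ge2$, then $\perp$ has an advantage;*
2. *if $\Lambda=\{r\}$ with $r\le N-3$, then $\mathsf{NS}$ has an advantage and $\mathsf Q$ has none;*
3. *in all other cases, $\mathsf{NS}$ has no advantage.*

(Proof in Appendix A.4.)

| Information structure | $\perp$ | $\mathsf Q$ | $\mathsf{NS}$ |
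|---|---|---|---|
| Two players, with an odd or anchored cycle | yes | yes | yes |
| Two players, with no such cycle | no | no | no |
| Chain, at least two random bits | yes | yes | yes |
| Chain, one random bit followed by at least three players | no | no | yes |
| Any other chain | no | no | no |

*Table 1: Which classes have an advantage, for binary actions.*

## 5 Discussion

Entanglement can fail to help a given team simply because the cost is unsuitable. GYNI is the standard example of such a cost. On the noiseless chain the failure belongs to the information structure. The dynamics expose only the probabilities $\mu_0$ and $\mu_1$, and on these, quantum theory agrees with classical theory completely. No-signalling strategies can nevertheless win almost surely where quantum ones win half the time. By Theorem 3.1, no two-player structure with binary actions separates the theories in this way.

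Two questions remain open. First, $\frac12-\Delta_N$ lies between $1/N$ and $O(N^{-1/2})$, and we do not know its order. Second, our classification for $N\ge3$ covers only chains of binary symmetric channels.

## 6 Conclusion

For two players with binary actions, the Bell state and projective measurements used in [3] detect an advantage in every information structure that permits a no-signalling one. With three players this fails, and no other state or measurement repairs it. The noiseless extension of the chain in [3] admits no quantum advantage for any cost, while with a uniform source its no-signalling advantage tends to $1/2$.

## Appendix A: Proofs of Theorems

### A.1 Theorem 3.1

Clearly (3) ⇒ (2) ⇒ (1). By the formula for the joint law, that law is determined by the *edge probabilities* $P(a,b\mid x,y)$, where $(x,y)$ is an edge labelled $a$ and $b\in\{0,1\}$. Conversely, every affine function of these numbers is an expected cost. Write $A_x,B_y\in\{\pm1\}$ for the signs of the two actions.

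**(4) ⇒ (3).** Take a cycle $x_1,y_1,\dots,x_n,y_n$ with $n\ge2$; here subscripts number its vertices. Let $\alpha_i$ and $\alpha_i'$ be $(-1)^{\text{label}}$ for the edges $x_iy_i$ and $x_{i+1}y_i$. The quantities

$$T_i=\langle(1+\alpha_iA_{x_i})B_{y_i}\rangle,\qquad T_i'=\langle(1+\alpha'_iA_{x_{i+1}})B_{y_i}\rangle$$

are linear in the edge probabilities. The marginals of $B_{y_i}$ cancel in

$$\sum_i(T_i-T_i')=\sum_i\big(\alpha_i\langle A_{x_i}B_{y_i}\rangle-\alpha'_i\langle A_{x_{i+1}}B_{y_i}\rangle\big).\tag{5}$$

The product of the $2n$ coefficients is $\prod_i(-\alpha_i\alpha'_{i-1})$, which equals $-1$ exactly when the cycle is odd.

**Case 1: there is an odd cycle.** A deterministic strategy cannot make all $2n$ terms of (5) equal to $1$, so its value is at most $2n-2$. On the Bell state, observables $\cos\theta\,\sigma_z+\sin\theta\,\sigma_x$ have correlation $\cos(\theta-\theta')$. Go round the cycle, advancing $\theta$ by $\pi/2n$ across a positive coefficient and by $\pi+\pi/2n$ across a negative one. The total is a multiple of $2\pi$, so this is consistent. The value is $2n\cos(\pi/2n)>2n-2$. Take the negative of (5) as the expected cost.

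**Case 2: there is an anchored cycle and no odd cycle.** Let $y_1$ have degree at least three and lie on a cycle. Choose a shortest cycle through $y_1$. A third edge at $y_1$, labelled $a^*$, ends at some vertex $x^*$.

If $x^*\in\{x_1,x_2\}$, using this parallel edge would produce an odd cycle. If $x^*$ were any other vertex of the cycle, there would be a shorter cycle through $y_1$. So $x^*$ is off the cycle. Consider

$$T_1+T_1'+\sum_{i\ge2}(T_i-T_i')-2+4P(a^*,1\mid x^*,y_1).$$

This is affine in the edge probabilities. By no-signalling,

$$\langle B_{y_1}\rangle=1-2P(a^*,1\mid x^*,y_1)-2P(1-a^*,1\mid x^*,y_1).$$

So the expression equals the right side of (5) with one coefficient reversed, minus $4P(1-a^*,1\mid x^*,y_1)$. Its classical value is at most $2n-2$.

Use the angles of Case 1 for the new coefficients. At $x^*$, let the first player measure the observable used at $y_1$, and play $a^*$ exactly on the outcome $-1$. The subtracted probability vanishes, and the value is again $2n\cos(\pi/2n)$.

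**(1) ⇒ (4), and the last assertion.** Suppose no cycle is odd or anchored, and let $P\in\mathsf{NS}$. We construct a joint law of all the $A_x$ and $B_y$ with the same edge probabilities. Split the simple graph underlying $\mathcal G$ into blocks, which are bridges or 2-connected subgraphs. On a bridge $xy$, use $P(\cdot,\cdot\mid x,y)$.

In a 2-connected block, every $Y_2$-vertex $y$ has degree two in $\mathcal G$, so it lies in no other block. Regard $y$ as a link between its neighbours $x,x'$ with sign $-\alpha\alpha'$, where $\alpha,\alpha'$ are the signs of its edge labels $a,a'$. The product of link signs round every cycle is $+1$. So there are signs $\tau_x$ with $\tau_x\tau_{x'}=-\alpha\alpha'$ on every link.

Draw $\lambda$ uniformly from $[0,1]$, and set $A_x=\tau_x$ exactly when $\lambda\le P(A_x=\tau_x)$. Fix a link, and put

$$E=\{A_x=\alpha\},\quad E'=\{A_{x'}=\alpha'\},\quad e_b=P(a,b\mid x,y),\quad e'_b=P(a',b\mid x',y).$$

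One of $E,E'$ is an initial segment of $[0,1]$ and the other is a final segment. Since $\max\{e_b,e'_b\}\le P(b\mid y)$,

$$\Pr(E\cap E')=\max\Big\{0,\ \sum_b(e_b+e_b')-1\Big\}\le\sum_b\min\{e_b,e'_b\}.$$

Choose $r_b\in[0,\min\{e_b,e'_b\}]$ with $r_0+r_1=\Pr(E\cap E')$. Draw $B_y$ given $\lambda$ so that action $b$ has joint probability $r_b$ with $E\cap E'$, $e_b-r_b$ with $E\setminus E'$, and $e'_b-r_b$ with $E'\setminus E$. This reproduces both edges at $y$.

A vertex shared by several blocks has, in each of them, its marginal under $P$. The blocks and cut vertices form a forest, so the laws can be glued by conditional independence. The result is the required classical strategy. ∎

### A.2 Lemma 4.4

**Closed walks.** A *closed walk* is a cyclic sequence $n=(n_1,\dots,n_N)$ of nonnegative integers in which each step $k$, from $n_{k-1}$ to $n_k$, is up by one, down by one, or a *rest*, meaning $n_{k-1}=n_k=0$. Let $R(n)$ be the set of rests and $j(n)$ the number of up steps. Then $|R(n)|=N-2j(n)$ is odd, and $j(n)\le m$.

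Every set of $j\le m$ positions is the set of up steps of exactly one closed walk. To see this, compose the maps $x\mapsto x+1$ at those positions and $x\mapsto\max\{x-1,0\}$ at the others. The composite is $x\mapsto\max\{x-(N-2j),c\}$ for some integer $c\ge0$, and its only fixed point is $c$. The number of closed walks is therefore $\sum_{j\le m}\binom Nj=4^m$.

Put $\sigma(n)=(-1)^{m-j(n)}=(-1)^{(|R(n)|-1)/2}$, and define

$$S(w)=\sum_n\sigma(n)\,w^{R(n)},\qquad w\in\{\pm1\}^N.$$

This multilinear polynomial is invariant under rotations and satisfies $S(-w)=-S(w)$. Also

$$S(\mathbf1)=\sum_{j\le m}(-1)^{m-j}\binom Nj=\binom{2m}{m}.$$

We prove two facts:

- **(i)** $S$ is nondecreasing in each coordinate. Consequently $|S(w)|\le\binom{2m}m$.
- **(ii)** $S(w)=\binom{2m}m$ whenever $\{k:w_k=-1\}$ is independent.

**A recursion for the derivative.** The derivative $\partial S/\partial w_N$ is a sum over walks of $2m$ steps from $0$ to $0$. If such a walk rests at times $t_1<\dots<t_{2r}$, then $t_i\equiv i\pmod2$, because an even number of up and down steps precedes each rest. Its sign is therefore $(-1)^r=\prod_i(-1)^{t_i-1}$. Hence $\partial S/\partial w_N=f_{2m}(0)$, where $f_0$ is the indicator of $0$ and

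$$\begin{aligned}f_t(x)&=f_{t-1}(x-1)+f_{t-1}(x+1)\qquad(x\ge1),\\ f_t(0)&=f_{t-1}(1)+(-1)^{t-1}w_t\,f_{t-1}(0).\end{aligned}$$

**Proof of (i).** We show by induction on $t$ that

$$|f_t(x)|\le f_t(x+1)\ \text{ for }x\ge0\text{ with }x+t\text{ odd},\qquad f_t(0)\ge0\ \text{ for even }t.$$

This holds at $t=0$. For $x\ge1$ with $x+t$ odd,

$$|f_t(x)|\le|f_{t-1}(x-1)|+|f_{t-1}(x+1)|\le f_{t-1}(x)+f_{t-1}(x+2)=f_t(x+1).$$

For odd $t$,

$$|f_t(0)|\le|f_{t-1}(1)|+f_{t-1}(0)\le f_{t-1}(2)+f_{t-1}(0)=f_t(1).$$

For even $t$, we have $f_t(0)\ge f_{t-1}(1)-|f_{t-1}(0)|\ge0$. Thus $f_{2m}(0)\ge0$, and rotation invariance gives (i).

**Proof of (ii).** Suppose that $w_1=w_{2m}=1$ and that no two consecutive entries among $w_1,\dots,w_{2m}$ equal $-1$. We show by induction that $f_t(x)=f_t(x+1)$ whenever $x\ge0$ and $x+t$ is odd.

This holds at $t=0$, and for $x\ge1$ it is inherited from the recursion. At the boundary, the induction hypothesis gives

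$$\begin{aligned}f_t(0)&=(1-w_t)f_{t-1}(0)&&(t\text{ even}),\\ f_t(1)-f_t(0)&=(1-w_t)f_{t-1}(0)&&(t\text{ odd}).\end{aligned}$$

The second line vanishes if $w_t=1$. If $w_t=-1$, then $t\ge3$ and $w_{t-1}=1$, so the first line gives $f_{t-1}(0)=0$. This completes the induction.

Since $w_{2m}=1$, the first line also gives $f_{2m}(0)=0$. So when the entries $-1$ form an independent set, any one of them can be changed to $+1$ without changing $S$. Changing them one at a time proves (ii).

**Part (a).** The set $I(n)=\{k:n_k\text{ is odd}\}$ is independent. Let

$$h(z)=4^{-m}\sum_nz^{I(n)}.$$

Then $h\in\mathcal P$, $h(\mathbf1)=1$ and $|h|\le1$.

Since $N$ is odd, every odd $z$ can be written as $z_k=-w_kw_{k+1}$. Position $k$ is the common endpoint of steps $k$ and $k+1$. Each up or down step has exactly one endpoint in $I(n)$, and a rest has none. Hence $|I(n)|=j(n)$, and

$$z^{I(n)}=(-1)^{j(n)}\prod_{k\notin R(n)}w_k=(-1)^m\,w^{[N]}\,\sigma(n)\,w^{R(n)}.$$

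So $|h(z)|=4^{-m}|S(w)|\le\beta_m$ by (i).

**Part (b).** Let $\zeta(n)\in\{\pm1\}^N$ equal $-1$ exactly on $R(n)$. This point is odd. For an independent set $I$, fact (ii) gives

$$\sum_n\sigma(n)\,\zeta(n)^I=\sum_n\sigma(n)(-1)^{|I\cap R(n)|}=\binom{2m}m.$$

By linearity, every $g\in\mathcal P$ satisfies

$$\binom{2m}m\,g(\mathbf1)=\sum_n\sigma(n)\,g(\zeta(n)).$$

The sum has $4^m$ terms, which proves (b). ∎

### A.3 Theorem 4.7

For the lower bound, apply Theorems 4.3 and 4.5 to the first $2m+1$ players.

For the upper bound, let $\Gamma U$ be the set of strings within Hamming distance one of $U$. We claim that for $N\ge2$, every no-signalling strategy satisfies

$$\mu_s(U)\le(N-1)\,\mu_{1-s}(\Gamma U).\tag{6}$$

For $N=2$ this follows from Theorem 3.1 and Corollary 4.2. Let $N\ge3$. Complementing all observations exchanges $\mu_0$ and $\mu_1$, so we may take $s=0$.

Write $U_a=\{u':(a,u')\in U\}$, so that $(\Gamma U)_a=\Gamma U_a\cup U_{1-a}$. Let $P_{s,a}(u'\mid y')=P(a,u'\mid s,y')$. Each $P_{s,a}$ is a nonnegative multiple of a no-signalling strategy for $N-1$ players, and $P_{0,0}+P_{0,1}=P_{1,0}+P_{1,1}$.

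For such a multiple $Q$, let $\mu_s^Q$ be its action measure, and set $M(Q)=\mu_0^Q(U_0)+\mu_1^Q(U_1)$. The second player observes $s\oplus a$, so

$$\mu_0(U)\le M(P_{0,0})+M(P_{0,1})=M(P_{1,0})+M(P_{1,1}).$$

The induction hypothesis, applied to one of the two terms of $M$, gives

$$M(P_{1,0})\le(N-1)\,\mu_1^{P_{1,0}}\big((\Gamma U)_0\big),\qquad M(P_{1,1})\le(N-1)\,\mu_0^{P_{1,1}}\big((\Gamma U)_1\big).$$

The right sides add up to $(N-1)\mu_1(\Gamma U)$, which proves (6).

Now let $V$ be the complement of $\Gamma U$, so that $\Gamma V$ is disjoint from $U$. By (6),

$$\mu_0(U)\le(N-1)(1-\mu_1(V)),\qquad\mu_1(V)\le(N-1)(1-\mu_0(U)).$$

Adding these gives $\mu_0(U)-\mu_1(\Gamma U)\le1-2/N$. By (2), mass at least $2/N$ can be coupled on pairs at distance at most one. Place the remaining mass of $\mu_0$ on the diagonal.

Corollary 4.2 now gives a classical strategy with the same $\mu_0$, whose second law is within total variation distance $1-2/N$ of $\mu_1$. Since the source is uniform and the cost lies in $[0,1]$, the expected costs differ by at most $\frac12-\frac1N$. ∎

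### A.4 Theorem 4.8

Each $v_k$ is a function of $(y,u)$. For $k\in\Lambda$, dividing a cost by twice the probability of the realised $v_k$ has the same effect as setting $p_k=\frac12$. We may therefore assume $p_k=\frac12$ for all $k\in\Lambda$. If $v_k\equiv1$ for some $k\ge1$, relabelling $u_k$ makes it $0$.

**Part 1.** Take $i<j$ in $\Lambda$ and the cost $u_{i+1}\oplus u_{j+1}\oplus y_{i+1}y_{j+1}$. The observations $y_{i+1}$ and $y_{j+1}$ are independent uniform bits, so these two players face the standard CHSH game. The classical cost is at least $\frac14$. A projective strategy attains $\frac12-\frac1{2\sqrt2}$.

**Part 2.** Lemma 4.1 with $s=v_r$ shows that $\mathsf Q$ has no advantage. Players $r+1,r+2,r+3$ form a noiseless chain with a uniform source. Give them the parity cost and let the others play constants. Theorems 4.3 and 4.5 give optimal costs $\frac12$ for $\mathsf C$ and $\frac13$ for $\mathsf{NS}$.

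**Part 3.** If $\Lambda=\emptyset$, draw the whole action string by shared randomness and play it as constants. If $\Lambda=\{r\}$ with $r\ge N-2$, do the same for $u_1,\dots,u_r$. Conditioned on these actions, the remaining players use a no-signalling strategy on a noiseless chain of length at most two. Its law is classical, trivially for one player and by Theorem 3.1 for two. ∎
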